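# A Square-Root Error Law for One-Bit Massive MIMO-OFDM with Many Subcarriers, Attained by a Near-Linear-Time EM-Type Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible high-SNR error exponent of one-bit MIMO-OFDM detection (OMOD) for a class of massive MIMO channels, and we attain it with a fast detector. The channel is known and fixed, the symbols are uniform QAM, and the number of subcarriers $W$ is large. The class contains most i.i.d. Rayleigh channels with $M$ antennas, $N$ users and $L$ taps when $M\ge C(N+\log L)$ and $NL\ge C\log M$. For these channels, as $W\to\infty$ and then the noise level $\sigma\to0$, the optimal symbol error rate is $\exp(-(E_\star+o(1))/\sigma)$ with an explicit $E_\star$. Thus there is no error floor in this limit, and the exponent grows as the square root of the SNR. The exponent is attained by a modified expectation maximization (EM) detector with $O(\log W)$ FFT-based layers, uniformly in the SNR. If $W$ is a power of two and $\sigma$ is below a small negative power of $W$, the same detector recovers the whole block with probability at least $1-\exp(-W^{c})$. The results are asymptotic, and the constants in their hypotheses are not optimized.

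## 1 Introduction

One-bit analog-to-digital converters make large antenna arrays cheaper, but they work against OFDM. The receiver keeps only the signs of the time samples, and each sign depends on every subcarrier. Maximum-likelihood (ML) detection then becomes one discrete problem over the whole block.

### 1.1 The Problem of Interest: OMOD at High SNR

Shao, Ma, Liu and Huang [1] studied EM for this problem. Each M-step of EM is an unquantized MIMO-OFDM problem, which splits over the subcarriers. They proved convergence rates for relaxations of the ML problem and found that convergence slows as the SNR rises. Their remedy was to overstate the noise level, which raises the error rate. They also trained a 20-layer deep EM detector that was more accurate in simulations than the convex relaxations. No error guarantee was given for it.

Three questions remain.

1. Does the interference created by quantization force an error floor?
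2. If not, how fast does the best possible error rate decay with the SNR?
3. Can a few EM-type layers attain that decay, however high the SNR is?

### 1.2 This Work

We answer these questions for a fixed, known channel and large $W$.

- For every full-rank channel, no detector has a high-SNR error exponent larger than $E_\star/\sigma$. Here $E_\star$ is a constant times a weighted squared minimum distance (Proposition 1).
- For every such channel, a modified EM algorithm attains this exponent from any initial estimate whose error fraction is below a positive constant (Proposition 2). The constant depends on neither $W$ nor the SNR.
- If a distortion parameter of the channel is small, zero forcing (ZF) supplies such an estimate (Proposition 3). This holds for most Rayleigh channels with a sufficiently large constant number of antennas per user and enough users or taps (Proposition 4).

Theorem 1 combines these statements. The system is unmodified: there is no dither, no random precoder and no resampling of the channel.

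### 1.3 Related Works

Convex OMOD methods appear in [1]–[3], and linear receivers are analyzed in [4]. For general channel matrices, one-bit ML detection is NP-hard [5].

The closest performance studies are those of Wang, Wen and Jin [6] and He, Wen and Jin [7]. They describe turbo-type detectors for quantized OFDM by state evolution, and the case for optimality rests on the replica method. The form of $E_\star$ can be anticipated from such equations by setting the residual interference to zero and letting $\sigma\to0$. Our proofs use neither tool. They also cover error rates far below $1/W$, which a limiting state evolution does not resolve.

For unquantized square Gaussian MIMO, Papailiopoulos [8] reached the ML exact-recovery threshold in polynomial time by correcting a linear estimate. Binary iterative hard thresholding [9] has optimal guarantees for Gaussian matrices [10], and guarantees for random partial circulant matrices are available with dithering [11]. These analyses draw on randomness in the measurement matrix. Our matrix is deterministic and has only $MNL$ free parameters. We know of no earlier proof of the optimal error exponent for OMOD.

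Several of our ideas have precedents. The first E-step below combines the sign residual of [9] with a nonlinear version of the divergence-free principle of [12]. The second rescales the EM correction, as the deep detector of [1] does with learned gains. We use Maurey's empirical method as in [13] and Lindeberg replacement as in [14]. The nearly noiseless case follows the characteristic-function approach of Cook and Nguyen [15], who treat a fixed number of values of a random trigonometric polynomial. To treat a power of $W$ many values, we adapt the dilation argument of Tijdeman [16] and Kari and Szabados [17].

### 1.4 Organization and Notations

Section 2 states the problem, Section 3 gives the algorithm, and Section 4 presents the results. Section 5 concludes. The proofs are in the Appendix.

We write $\mathfrak j=\sqrt{-1}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\psi=\phi/\Phi$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Scalar functions act entrywise on vectors.

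## 2 OMOD Problem Statement and Prior Study

### 2.1 Signal Model

Let $\mathcal D=\{\pm1,\pm3,\dots,\pm(2D-1)\}$, and let $v=(4D^2-1)/3$ be the variance of its uniform distribution. Subcarrier $w$ carries $\theta_w\in\mathcal D^{2N}$, which we also read as a QAM vector in $\mathbb C^N$. All real symbols are independent and uniform.

The channel has taps $H_0,\dots,H_{L-1}\in\mathbb C^{M\times N}$ and response $H(\omega)=\sum_lH_le^{-\mathfrak j\omega l}$. With $\omega_w=2\pi w/W$, the noiseless received samples are

$$W^{-1/2}\sum_{w}H(\omega_w)\theta_we^{\mathfrak j\omega_wt},\qquad t\in\mathbb Z/W\mathbb Z .$$

We stack their real and imaginary parts as $A\theta$, where $A\in\mathbb R^{m\times n}$, $m=2MW$ and $n=2NW$. The receiver knows $A$ and $\sigma>0$, and observes

$$y=\operatorname{sgn}(A\theta+\text{noise}),\qquad \text{noise}\sim\mathcal N(0,\sigma^2I).$$

The SNR is proportional to $\sigma^{-2}$. A detector $\hat\theta$ has symbol error rate

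$$\mathrm{SER}=\frac1n\sum_j\mathbb P(\hat\theta_j\ne\theta_j).$$

Probabilities are over the symbols and the noise, with the channel fixed.

### 2.2 Channel Parameters

Put $\alpha=M/N$. The real signal at antenna $a$ has standard deviation

$$s_a=\Big(v\sum_{l,b}|(H_l)_{ab}|^2\Big)^{1/2}.$$

Write $s_i=s_a$ if row $i$ belongs to antenna $a$, and let $S=\operatorname{Diag}(s_i)$. Define

$$B=S^{-1}A,\qquad z=B\theta,\qquad J=A^\top S^{-1}A,\qquad G=J^{-1}A^\top .$$

Then $\mathbb Ez_i^2=1$, $GB=I$ and $GS^{-1}G^\top=J^{-1}$. The matrix $J$ is block diagonal. Its block $J_w$ is the real form of $J(\omega_w)$, where

$$J(\omega)=H(\omega)^{\sf H}\operatorname{Diag}(s_a)^{-1}H(\omega).$$

Hence $B$ and $G$ can be applied by FFTs and per-subcarrier products.

We call the channel **$K$-regular** if:

1. $K^{-1}\le s_a\le K$ for all $a$;
2. $K^{-1}\alpha I\preceq J(\omega)\preceq K\alpha I$ for all $\omega$;
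3. the average over $a,b,\omega$ of $|\sqrt N H(\omega)_{ab}|^8+|\alpha\sqrt N[H(\omega)J(\omega)^{-1}]_{ab}|^8$ is at most $K$.

If all $s_a>0$ and every $H(\omega)$ has full column rank, we call the channel **full-rank**. Such a channel is $K$-regular for some $K$. Its **distortion parameter** is

$$\delta=\frac1{\alpha^2n}\sum_{i,i'}(\mathbb Ez_iz_{i'})^4,$$

which does not depend on $W$ once $W\ge2L$.

Finally, let

$$I(x)=\frac{\phi(x)^2}{\Phi(x)\Phi(-x)},\qquad I_0=\int_{\mathbb R} I(x)\,dx\approx1.81 .$$

The exponent in our results is

$$E_\star=\frac{I_0}{8\sqrt{2\pi}}\,d_{\min}^2,\qquad d_{\min}^2=\min_\omega\min_d\,d^{\sf H}J(\omega)d,\tag{1}$$

where $d$ ranges over differences of distinct QAM vectors.

### 2.3 Existing Method: Expectation Maximization

Let $\vartheta$ be the current estimate and $x=(B\vartheta)_i$. In our normalization, the E-step in [1] is

$$x+\frac{\sigma}{s_i}\,y_i\,\psi(s_iy_ix/\sigma).\tag{2}$$

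The M-step treats the result as an unquantized observation. For small $\sigma$, the correction in (2) is negligible unless $x$ is near zero or has the wrong sign. Near the solution, few samples are corrected.

(The iteration lower bounds in [1, Proposition 3] are derived from $\psi<1$, which fails at large negative arguments. We do not use them.)

## 3 A Gated EM Algorithm for OMOD

### 3.1 Two E-Steps

Let $p$ be the even function defined by the renewal equation

$$p(x)=\sqrt{\pi/2}+\int_0^x te^{-t^2/2}\,p(x-t)\,dt,\qquad x\ge0.\tag{3}$$

Fix a smooth, odd, nondecreasing, 1-Lipschitz function $\chi$ that is the identity on $[-1,1]$ and is constant on $[2,\infty)$. For $\tau>0$, put

$$\chi_\tau(x)=\chi(\tau x)/\tau,\qquad \rho_\tau(x)=2\Phi(s_ix/\tau)-1.$$

We suppress the dependence on the row $i$. Note that $\mathbb E[y_i\mid\theta]=\rho_\sigma(z_i)$. The **debiased** and **amplified** E-steps are

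$$T_\tau(y,x)=\chi_\tau(x)+\big(y-\rho_\tau(x)\big)\,p(\chi_\tau(x)),$$

$$\tilde T(y,x)=\chi_\sigma(x)+\frac{\sqrt{2\pi}}{I_0}\,y\,\psi\big(s_iy\chi_\sigma(x)/\sigma\big).$$

### 3.2 The M-Step

Let $\Pi$ round each entry to $\mathcal D$. For $x\in\mathbb R^n$, define

$$|x|_w=\frac{2}{d_{\min}}(x_w^\top J_wx_w)^{1/2}.$$

Let $\mathsf{dec}$ be any per-subcarrier decoder that returns $\theta_w$ whenever $|x-\theta|_w<1$. The unquantized ML detector in the metric $J_w$ has this property.

There is a cheaper choice if the eigenvalues of all $J(\omega)$ lie in one interval $[\lambda,2\lambda]$. Round $x_w$, and choose the closest point in the metric $J_w$ among those differing from the rounded vector in at most one entry. This works because $|x-\theta|_w<1$ implies $\|x_w-\theta_w\|^2<2$, so rounding makes at most one mistake.

### 3.3 The Algorithm

Set $\gamma=10^{-5}$ and $\tau_*=\max\{\sigma,W^{-\gamma}\}$.

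> **Algorithm 1 (gated EM).** Input: $\theta^0\in\mathcal D^n$ and $\tau_0\in(0,1/2)$. Set $\vartheta=\theta^0$ and $\tau=\tau_0$.
>
> **Stage 1.** While $\tau>\tau_*$, set $\vartheta\leftarrow\Pi(GT_\tau(y,B\vartheta))$ and then $\tau\leftarrow\max\{\tau^{1+1/240},\tau_*\}$.
>
> **Stage 2.** Repeat $\lceil4\log W/\log(1/\tau_*)\rceil$ times:
> 1. Compute $x=GT_{\tau_*}(y,B\vartheta)$.
> 2. If $\sigma<W^{-\gamma}$, set $\vartheta\leftarrow\Pi(x)$.
> 3. Otherwise, compute $\tilde x=G\tilde T(y,B\vartheta)$. Replace $x_w$ by $\tilde x_w$ on each subcarrier with $|\tilde x-x|_w\le1/2$. Set $\vartheta\leftarrow\mathsf{dec}(x)$.
>
> Output $\hat\theta=\vartheta$.

For $\sigma\le\tau_0$, the number of layers is

$$O\Big(\log\log W+\frac{\log W}{\log(1/\sigma)}\Big).\tag{4}$$

This bound decreases as the SNR increases. We count a scalar function evaluation as one operation and precompute the per-subcarrier matrices. A layer then costs $O(MW(\log W+N))$ operations and at most $W$ decoder calls. For the cheaper decoder, the calls fit within the same bound.

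## 4 Error Analysis and New Insights

### 4.1 A Lower Bound for Every Detector

**Proposition 1.** *Fix a full-rank channel and $\eta\in(0,1)$. There are $\sigma_0,W_0>0$ such that, for $W\ge W_0$ and $W^{-\gamma}\le\sigma\le\sigma_0$, every detector satisfies*

$$\mathrm{SER}\ge e^{-(1+\eta)E_\star/\sigma}.$$

The proof is in Appendix B. It applies even if the detector for each subcarrier is told the symbols on all the others.

### 4.2 Gated EM

The next result shows that, in the exponent, a rough initial estimate is as useful as that side information.

**Proposition 2.** *For every $D$ and $K$ there is $\tau_0>0$ with the following property. Fix a $K$-regular channel and $\eta\in(0,1)$. There are $\sigma_0,W_0>0$ such that the following holds for $W\ge W_0$. Run Algorithm 1 from any data-dependent $\theta^0$, and put*

$$p_0=\mathbb P\big(\|\theta^0-\theta\|^2>\tau_0^{120}n\big).$$

*(a) If $W^{-\gamma}\le\sigma\le\sigma_0$, then $\mathrm{SER}\le e^{-(1-\eta)E_\star/\sigma}+p_0$.*

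*(b) If $0<\sigma<W^{-\gamma}$ and $W$ is a power of two, then $\mathbb P(\hat\theta\ne\theta)\le\exp(-W^{\gamma/200})+p_0$.*

The proof occupies Appendices C–E.

### 4.3 Initialization and Rayleigh Channels

**Proposition 3.** *For every $D$ and $K$ there are $\delta_0,\sigma_1>0$ with the following property. Fix a $K$-regular channel with $\delta\le\delta_0$. For all large $W$ and all $\sigma\le\sigma_1$, the ZF estimate $\theta^0=\Pi(\sqrt{\pi/2}\,Gy)$ has $p_0\le\exp(-W^{3\gamma/2})$.*

**Proposition 4.** *For every $D$ and $\epsilon\in(0,1)$ there are $K$ and $C_0$ with the following property. Suppose that the tap entries are i.i.d. $\mathcal{CN}(0,1/(vNL))$ and*

$$M\ge C_0(N+\log L),\qquad NL\ge C_0\log M .$$

*With probability at least $1-\epsilon$, the channel is $K$-regular, $\delta\le\delta_0(D,K)$, and the cheaper decoder of Section 3.2 applies.*

Both are proved in Appendix F. The linear dependence of $M$ on $N$ is necessary for block recovery, since $y$ has $2MW$ bits and $\theta$ has at least $2NW$.

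### 4.4 The Square-Root Law

Propositions 1–3 give our main result directly.

**Theorem 1.** *Fix a $K$-regular channel with $\delta\le\delta_0(D,K)$, such as one supplied by Proposition 4. Let $\mathrm{SER}_{\rm opt}$ be the smallest SER of any detector. Let $\mathrm{SER}_{\rm EM}$ be that of Algorithm 1 started from ZF. For each $\eta\in(0,1)$ there are $\sigma_0,W_0>0$ such that, for $W\ge W_0$ and $W^{-\gamma}\le\sigma\le\sigma_0$,*

$$e^{-(1+\eta)E_\star/\sigma}\le\mathrm{SER}_{\rm opt}\le\mathrm{SER}_{\rm EM}\le e^{-(1-\eta)E_\star/\sigma}.$$

*If $W\ge W_0$ is a power of two and $0<\sigma<W^{-\gamma}$, the block error probability of the algorithm is at most $2\exp(-W^{\gamma/200})$.*

For example, fix $\lambda>0$ and let $\sigma^{-2}=\lambda(\log W/E_\star)^2$. If $\lambda>1$, gated EM recovers the whole block with probability tending to one. If $\lambda<1$, the expected number of errors diverges for every detector.

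The algorithm does not use $\sigma$ once $\sigma<W^{-\gamma}$. The last bound in Theorem 1 therefore extends to $\sigma=0$, with $\operatorname{sgn}(0)$ decided by a fair coin.

### 4.5 Insight Behind the Results

A sparse symbol error need not be small in the time domain. A comb of $\kappa$ errors creates $W/\kappa$ spikes of height about $\kappa/\sqrt W$. We therefore cannot linearize the E-step uniformly over the errors that the algorithm may encounter.

Equation (3) addresses this difficulty. For a standard normal $Z$ and **every** real $u$, it gives

$$\mathbb E\big[Z+u+(\operatorname{sgn}Z-\operatorname{sgn}(Z+u))\,p(Z+u)\big]=0.$$

So the previous error is cancelled on average, whatever its amplitude. This makes $T_\tau$ contract the error, but its noise variance is slightly too large for the optimal exponent.

The amplified step has the optimal variance, but spikes bias it. Spikes can be described with far fewer bits than the symbol errors that cause them. The biased subcarriers therefore rarely coincide with those on which $T_\sigma$ is unreliable. The gate in Stage 2 uses this fact.

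## 5 Conclusion

For the channels in Theorem 1 and large $W$, the optimal OMOD error rate decays exponentially in the square root of the SNR. A detector with the FFT structure of EM attains the optimal exponent with a logarithmic number of layers.

The guarantees are conditional on the channel and do not describe outage. Our constants are too conservative to certify practical system sizes, and we have not simulated the algorithm. The nearly noiseless bound is not claimed to be sharp, and the trained network of [1] is not covered.

# Appendix

## A. Preliminaries

Fix a $K$-regular channel and take $W$ large. Constants $C,c>0$ depend only on $(D,K)$. Constants $C',c'>0$ may also depend on the channel and $\eta$. We take $\tau_0$ small in terms of $(D,K)$. Unless stated otherwise, $\tau_*\le\tau\le\tau_0$.

An event is **likely** if it fails with probability at most $W^Ce^{-W^{2\gamma}}$. A vector $q\in\mathbb R^m$ is **flat** if $\|q\|_\infty\le C'W^{-1/2}$. We write $Z$ for a standard normal variable, and set

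$$P=p\circ\chi_\tau,\qquad \nu_\tau(x)=e^{-x^2/(4K^2\tau^2)},\qquad \mathrm d_t(x)=\operatorname{dist}(x,[-t,t]^n).$$

The function $\mathrm d_t$ is convex and 1-Lipschitz, and $\mathrm d_{t+t'}(x+x')\le\mathrm d_t(x)+\mathrm d_{t'}(x')$. For $\sigma\le\tau$ we have $1-|\rho_\sigma|\le\nu_\tau^2$.

The rows of $B$ have norm at most one. The columns of $B$ and the rows of $G$ are flat. Regularity and $\|x\|_4^8\le m\|x\|_8^8$ give

$$\|B\|^2\le C\alpha,\quad\|G\|^2\le \frac C\alpha,\quad\sum_j\|B_{\cdot j}\|_4^8\le \frac{C\alpha^2}n,\quad\sum_j\|G_{j\cdot}\|_4^8\le\frac C{\alpha^6n}.\tag{5}$$

The Berry–Esseen theorem for Lipschitz test functions gives

$$|\mathbb Ef(z_i)-\mathbb Ef(Z)|\le C'W^{-1/2}\|f'\|_\infty.\tag{6}$$

This remains true if boundedly many symbols are frozen at bounded values, or if any symbols are replaced by $\mathcal N(0,v)$ variables. We also use the following two results.

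**Fact 1** ([18, Theorem 6.7]). Let $Y$ be a function of independent variables, and let $Y_j$ be its infimum over the $j$th variable. If $\sum_j(Y-Y_j)^2\le V$ always, then $\mathbb P(Y>\mathbb EY+x)\le e^{-x^2/(2V)}$ for $x>0$.

**Fact 2** ([19, Theorem 1]). Suppose that $(Z_i)$ is a centered Gaussian vector with unit variances and covariance at most $\lambda I$. Then $\mathbb E\prod_i f_i(Z_i)\le\prod_i(\mathbb Ef_i(Z_i)^\lambda)^{1/\lambda}$ for nonnegative $f_i$.

### A.1 Concentration

**Lemma 1.** *Let $X\in\mathbb R^m$ be of one of the following types:*

- *I: $X_i=f_i(z_i)-\mathbb Ef_i(z_i)$, with $|f_i'|,|f_i''|\le\beta_i$;*
- *II: $X_i=(y_i-\rho_\sigma(z_i))f_i(z_i)$, with $|f_i|\le\beta_i$.*

*The following hold for $x>0$, conditionally on $\theta$ in type II.*

*(a) If $F$ is convex and 1-Lipschitz, then $\mathbb P(F(X)>\mathbb EF(X)+x)\le\exp(-cx^2/(\alpha\|\beta\|_\infty^2))$.*

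*(b) For every $q$, $\mathbb P(|\langle q,X\rangle|>x)\le2\exp(-cx^2/(\alpha\sum_i q_i^2\beta_i^2))$.*

*(c) For $t>0$, with probability at least $1-e^{-x}$,*

$$\mathrm d_t(GX)^2\le \frac{C\|\beta\|_4^8}{t^6\alpha^2n}+C\|\beta\|_\infty^2x .$$

*Proof.* Let $u$ be a subgradient of $F$ at $X$, so $\|u\|\le1$. In type I, convexity and Taylor's theorem show that changing $\theta_j$ lowers $F$ by at most

$$C\Big|\sum_iu_if_i'(z_i)B_{ij}\Big|+C\|\beta\|_\infty\sum_i|u_i|B_{ij}^2 .$$

The matrix $(B_{ij}^2)$ has row sums at most one and column sums at most $\|B\|^2$. Its operator norm is thus at most $\|B\|$. The squares of the displayed bounds sum to at most $C\alpha\|\beta\|_\infty^2$. In type II, changing $y_i$ lowers $F$ by at most $2|u_i|\beta_i$. Fact 1 proves (a) in both cases.

Part (b) follows by applying (a) to linear functions of $(X_i/\beta_i)$. By (b) and (5),

$$\mathbb E\,\mathrm d_t(GX)^2\le t^{-6}\sum_j\mathbb E(GX)_j^8\le Ct^{-6}\alpha^4\|\beta\|_4^8\sum_j\|G_{j\cdot}\|_4^8\le\frac{C\|\beta\|_4^8}{t^6\alpha^2n}.$$

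Now (a) gives (c). ∎

The proof of (b) uses only $\|B\|$ and the row norms. These are unchanged if a symbol is replaced by a normalized sum of independent copies. Passing to the limit shows that (b), for type I, also holds when some symbols are Gaussian.

By (b) and (6), if $q$ is flat and $|f_i'|,|f_i''|\le W^{1/10}$, it is likely that

$$\sum_iq_i^2f_i(z_i)\le\sum_iq_i^2\,\mathbb Ef_i(Z)+W^{-1/4}.\tag{7}$$

In particular, for each $\tau'\in[W^{-1/100},1]$, it is likely that

$$\sum_i\nu_{\tau'}(z_i)\le C\tau'm.\tag{8}$$

### A.2 Gaussian Comparison

**Lemma 2.** *Let $q$ be a row of $G$. Let the $f_i$ be odd, with $|f_i|\le C\nu_\tau$ and with their first four derivatives bounded by $W^{1/100}$. Then*

$$\mathbb P\Big(\Big|\sum_iq_if_i(z_i)\Big|>\tfrac18\Big)\le Ce^{-c/\tau}+W^{-2/5}.$$

*Proof.* Put $a_i=\mathbb Ef_i'(Z)=\mathbb EZf_i(Z)=O(\tau)$ and $Y=\sum_iq_i(f_i(z_i)-a_iz_i)$. For QAM or Gaussian symbols, (5) shows that $|\sum_iq_ia_iz_i|>1/32$ has probability at most $2e^{-c/\tau^2}$.

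For Gaussian symbols, Fact 2 with exponent $C\alpha$ gives

$$\mathbb E\exp\Big(\lambda\sum_iq_if_i(z_i)\Big)\le e^{C\tau\lambda^2},\qquad|\lambda|\le1/\tau .$$

Thus $\mathbb P(|Y|>1/16)\le Ce^{-c/\tau}$ in that case. Take a smooth $h:\mathbb R\to[0,1]$ that is zero on $[-1/16,1/16]$ and one outside $[-3/32,3/32]$. It remains to compare $\mathbb Eh(Y)$ for the two symbol laws.

Replace the symbols one at a time, and write $Y(x)$ for the value when the symbol being replaced equals $x$. Put $\beta=W^{1/100}$. Flatness gives $|Y^{(r)}(x)|\le C'\beta W^{(1-r)/2}$ for $1\le r\le4$. Equation (6) gives $|\mathbb EY'(0)|\le C'\beta W^{-1/2}$, and oddness gives $\mathbb EY''(0)=0$. Lemma 1(b) and the mean value theorem then yield

$$\|Y^{(r)}(x)\|_{L^4}\le C'\beta(1+|x|)W^{-r/2},\qquad r=1,2.$$

By the chain rule,

$$\mathbb E|(h\circ Y)^{(4)}(x)|\le C'\beta^4(1+|x|)^4W^{-3/2}.$$

The two laws share their first three moments. Taylor's theorem bounds the total replacement error by $C'\beta^4W^{-1/2}\le W^{-2/5}$. ∎

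### A.3 The Bias of the Debiased E-Step

Define

$$g(z,u)=\chi_\tau(z+u)+\big(\rho_\tau(z)-\rho_\tau(z+u)\big)P(z+u).$$

**Lemma 3.** *The function $p$ is $C^4$ with bounded derivatives of orders one to four. Also, $p'(0)=0$ and $|x|\le p(x)\le|x|+\sqrt{\pi/2}$. For all $u\in\mathbb R$,*

$$|\mathbb Eg(Z,u)|\le C\tau|u|.$$

*Proof.* The kernel $f(t)=te^{-t^2/2}$ is the Rayleigh density, with mean $\sqrt{\pi/2}$. By (3) and Wald's identity, $p(x)$ is the mean of the first partial sum of independent Rayleigh variables that exceeds $|x|$. The hazard rate is increasing, so the mean overshoot is at most $\sqrt{\pi/2}$. This proves the bounds on $p$.

On $[0,\infty)$ we have $p'=p(0)f+f*p'$. This is bounded because $p$ is nondecreasing with bounded increments on unit intervals. Differentiating gives

$$p''=p(0)f'+f'*p',\qquad p'''=p(0)f''+p'+f''*p',\qquad p''''=p(0)f'''+p''+f'''*p'.$$

These are bounded, and $p'(0)=p'''(0)=0$. Hence the even extension is $C^4$.

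By symmetry, take $u\ge0$, and put $k_u(x)=\phi(x-u)p(x)$. Differentiating in $u$ and using (3) shows that $2\int_0^uk_u=u$. Write $\rho_\tau(x)=\mathbb E\operatorname{sgn}(x-\varepsilon)$ with $\varepsilon\sim\mathcal N(0,\tau^2/s_i^2)$. If $\chi_\tau$ is replaced by the identity, the mean of $g$ is

$$u-2\,\mathbb E\int_0^uk_u(x+\varepsilon)\,dx .$$

This is $O(\tau u)$: use $\|k_u'\|_\infty\le C$ for $u\le1$, and $\|k_u'\|_1\le Cu$ for $u\ge1$.

For $u\le1/(2\tau)$, restoring $\chi_\tau$ changes the integrand only where $|Z|\ge1/(2\tau)$. The resulting change in the mean vanishes at $u=0$ and has derivative $O(\tau)$.

For $u>1/(2\tau)$, the bounds on $p$ give

$$g(z,u)=\rho_\tau(z)|\chi_\tau(z+u)|+O(1)=\rho_\tau(z)|\chi_\tau(u)|+O(1+|z|).$$

Its mean is $O(1)=O(\tau u)$. ∎

## B. Proof of Proposition 1

Let $d$ attain the minimum in (1). By continuity, a fraction at least $c'$ of the subcarriers satisfy $d^\top J_wd\le(1+\eta/2)d_{\min}^2$. Fix one of them, and take QAM vectors $\theta_\pm$ with difference $d$.

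Let $\mathbb P_\pm$ be the law of $y$ and the other symbols when $\theta_w=\theta_\pm$. Let $\mathbb P_0$ be the law when $\theta_w$ is their midpoint. Under $\mathbb P_0$, put $x=A\theta/\sigma$ and $\varepsilon=Ad/(2\sigma)$, with $d$ placed on subcarrier $w$. The third derivative of $\log\Phi$ is bounded, and $\|\varepsilon\|_3^3=o(1)$. Therefore

$$\log\frac{d\mathbb P_\pm}{d\mathbb P_0}=\pm X-\frac Y2+o(1),\qquad X=\sum_i\varepsilon_iy_i\psi(y_ix_i),\quad Y=-\sum_i\varepsilon_i^2\psi'(y_ix_i).$$

The information identity and (6) give

$$\mathbb E_0X^2=\mathbb E_0Y=\sum_i\varepsilon_i^2\,\mathbb E_0I(x_i)\le\frac{I_0\,d^\top J_wd}{4\sqrt{2\pi}\,\sigma}+o(1)\le\frac{(2+\eta)E_\star}\sigma+o(1).$$

By Jensen's inequality, the two error probabilities of any test sum to at least

$$\mathbb E_0\min_\pm\frac{d\mathbb P_\pm}{d\mathbb P_0}\ge\exp\Big(-\frac{(1+\eta/2)E_\star}{\sigma}-\frac{C'}{\sqrt\sigma}\Big).$$

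Each hypothesis has prior probability $(2D)^{-2N}$. Averaging over subcarriers and decreasing $\sigma_0$ proves the claim. ∎

## C. A Uniform Interference Bound

The iterates depend on both the symbols and the noise, so we control all small errors at once. Call an integer $\kappa$ **admissible** if

$$\max\{1,ne^{-1/\tau^2}\}\le\kappa\le\tau^{120}n.$$

Let $\mathcal E_\kappa=\{e\in\mathbb Z^n:\|e\|^2\le\kappa\}$. Its members satisfy $\|e\|_1\le\kappa$, so $\log|\mathcal E_\kappa|\le C\kappa\tau^{-2}$. Write $u=Be$, so that $\|u\|^2\le C\alpha\kappa$.

**Lemma 4.** *For admissible $\kappa$, there is a deterministic map $e\mapsto\bar u$ on $\mathcal E_\kappa$ that takes at most $\exp(C\tau^{12}\kappa)$ values and satisfies*

$$\|u-\bar u\|_4^4\le C\tau^{32}\alpha\kappa.$$

*If $\kappa<W^{1/4}$, then $\bar u=0$.*

*Proof.* If $\kappa<W^{1/4}$, then $\|u\|_\infty\le C'W^{-1/4}$, which suffices.

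Otherwise, let $V$ equal $\kappa\operatorname{sgn}(e_j)B_{\cdot j}$ with probability $|e_j|/\kappa$, and zero with the remaining probability. Then $\mathbb EV=u$. The average $\bar V$ of $r=\lceil\tau^{14}\kappa\rceil$ independent copies satisfies

$$\mathbb E\|\bar V-u\|_4^4\le\frac{C\kappa^3}{r^2}\sum_j|e_j|\,\|B_{\cdot j}\|_4^4\le C\tau^{-28}\alpha\kappa\sqrt{\kappa/n},$$

by Cauchy–Schwarz and (5). Choose an outcome $\bar u$ that meets this bound. There are at most $\binom{2n+r}r\le\exp(Cr\tau^{-2})$ possible averages. ∎

**Lemma 5.** *Fix $t\in(0,1]$. It is likely that the following hold for all admissible $\kappa$ and all $e\in\mathcal E_\kappa$.*

*(a) $\mathrm d_t\big(G[T_\tau(y,z+u)-T_\tau(y,z)]\big)^2\le Ct^{-6}\tau\kappa$.*

*(b) If $\tau=\sigma$, then $\mathrm d_t\big(G[\tilde T(y,z+u)-\tilde T(y,z)-\zeta(\bar u)]\big)^2\le Ct^{-6}\tau\kappa$.*

*Here $\zeta$ is a deterministic map with $\zeta(0)=0$ and $\|G\zeta(\bar u)\|^2\le C\tau^{-6}\kappa$.*

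*Proof.* We may fix $\kappa$. Put $d=u-\bar u$, and decompose

$$T_\tau(y,z+u)=(y-\rho_\sigma(z))P(z+u)+g(z,u)+(\rho_\sigma-\rho_\tau)(z)P(z+u).\tag{9}$$

*Step 1: fluctuations.* Let $X(u)$ be either the first term of (9) or $g(z,u)-\mathbb Eg(z,u)$. The functions $T_\tau(\pm1,\cdot)$ and their first three derivatives are $O(\tau^{-3})$. Hence $X(u)-X(u')$ satisfies Lemma 1 with

$$\beta_i=C\tau^{-5}\min\{|u_i-u_i'|,1\},$$

and its entries obey the same bound. Split $X(u)-X(0)$ into three parts.

The first is $X(\bar u)-X(0)$. It vanishes if $\kappa<W^{1/4}$. Otherwise, it has $\|\beta\|_4^4\le C\tau^{-20}\alpha\kappa$ and $\|\beta\|_\infty\le C\tau^{-5}$. Apply Lemma 1(c) with $x=C\tau^{12}\kappa+W^{2\gamma}$, and take a union bound over $\bar u$.

The second is $X(u)-X(\bar u)$ on the rows with $|d_i|\le\tau^7$. It obeys the same bound on $\|\beta\|_4$, and $\|\beta\|_\infty\le C\tau^2$. If $\kappa<W^{1/4}$, then also $\|\beta\|_\infty\le W^{-1/5}$. Apply Lemma 1(c) with $x=C\tau^{-2}\kappa+W^{2\gamma}$, and take a union bound over $e$.

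In both cases, the image under $G$ has $\mathrm d_{t/4}^2\le Ct^{-6}\tau^2\kappa$.

The third is $X(u)-X(\bar u)$ on the remaining rows. Its squared norm is at most $C\tau^{-24}\|d\|_4^4\le C\tau^8\alpha\kappa$.

*Step 2: the mean.* Lemma 3 and (6) give $|\mathbb E[g(z_i,u_i)-g(z_i,0)]|\le C\tau|u_i|$. The squared norm of this vector is at most $C\tau^2\alpha\kappa$.

*Step 3: the last term of (9).* Let $\varpi(u)=\min\{u^2,|u|,1/\tau\}$. Then $\varpi(u+u')\le4\varpi(u)+4\varpi(u')$, and so $\sum_i\varpi(\bar u_i)^2\le C\alpha\kappa$. Since $|P'(x)|\le C\min\{|x|,1\}$ and $|P|\le C/\tau$,

$$|P(z+u)-P(z)|\le C|z||u|+C\varpi(u).$$

The increment of the last term therefore has squared norm at most

$$C\tau^2\|u\|^2+C\|d\|_4^4+C\sum_i\nu_\tau(z_i)\varpi(\bar u_i)^2 .$$

The final sum has mean at most $C\tau\alpha\kappa$. By Lemma 1(b), it exceeds its mean by $\tau\alpha\kappa$ with probability at most $2e^{-c\tau^8\kappa}$. It is zero if $\kappa<W^{1/4}$. For small $\tau_0$, a union bound over $\bar u$ is therefore valid. Together with (5), the three steps prove (a).

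*Step 4: the amplified E-step.* Write $\tilde T(y,x)=y\tilde P(x)+\tilde Q(x)$. The first three derivatives of $\psi$ are bounded. Hence $\tilde P,\tilde Q$ and their first three derivatives are $O(\tau^{-3})$. Since $\tau=\sigma$, the analogue of (9) has no last term. Step 1 applies to its other two terms, leaving only the mean

$$\mu_i(u)=\mathbb E[\tilde T(y_i,z_i+u)-\tilde T(y_i,z_i)].$$

The information identity, (6) and the sub-Gaussian tail of $z_i$ give

$$\mu_i'(0)=1-\frac1{I_0}\int I(x)e^{-\sigma^2x^2/(2s_i^2)}dx+O(\tau)=O(\tau).$$

The linear part is thus bounded as in Step 2. Put $\zeta_i(u)=\mu_i(u)-\mu_i'(0)u$, so that $|\zeta_i'(u)|\le C\tau^{-3}\min\{|u|,1\}$. Splitting the rows at $|d_i|=\tau^7$ gives

$$\|\zeta(u)-\zeta(\bar u)\|^2\le C\tau^{-6}\big(\tau^{14}\|u\|^2+\tau^{-14}\|d\|_4^4\big)\le C\tau^8\alpha\kappa .$$

This proves (b). The bound on $G\zeta(\bar u)$ follows from $\|\zeta(u)\|\le C\tau^{-3}\|u\|$. ∎

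## D. Proof of Proposition 2(a)

### D.1 Stage 1

This subsection applies to every $\sigma\le\tau_0$. When its input is correct, the debiased layer has output noise

$$R_\tau=G[T_\tau(y,z)-z]=G\big[o+\xi+(\rho_\sigma-\rho_\tau)(z)P(z)\big],\tag{10}$$

where $o=\chi_\tau(z)-z$ and $\xi=(y-\rho_\sigma(z))P(z)$. We claim that it is likely that

$$\mathrm d_{1/4}(R_\tau)^2\le C\tau^{121}n.\tag{11}$$

First, the sub-Gaussian tail of $z_i$ gives $\mathbb E\|Go\|^2\le Cne^{-c/\tau^2}$.

Second, given $\theta$, the $\xi_i$ are independent and centered, with variances at most $C\nu_\tau(z_i)$. Also $|G_{ji}\xi_i|\le W^{-2/5}$. On a likely set of $\theta$, equation (7) and Bernstein's inequality give, for all $j$ and $x>0$,

$$\mathbb P(|(G\xi)_j|>x\mid\theta)\le2\exp\big(-c\min\{x^2/\tau,\,xW^{2/5}\}\big).\tag{12}$$

Thus $\mathbb E[\mathrm d_{1/8}(G\xi)^2\mid\theta]\le Cne^{-c/\tau}$ on that set.

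Third, put $\tau'=\max\{\sigma,\tau^{121}\}$. The vector $(\rho_\sigma-\rho_{\tau'})(z)P(z)$ is zero if $\tau'=\sigma$. Otherwise, by (8), its squared norm is likely at most $C\tau^{121}m$.

The remaining function $f=(\rho_{\tau'}-\rho_\tau)P$ satisfies Lemma 2, and its first two derivatives are $O(\tau^{-243})$. Cauchy–Schwarz and Lemma 1(b) give

$$\mathbb E\,\mathrm d_{1/8}(Gf(z))^2\le Cn\tau^{-486}\big(e^{-c/\tau}+W^{-1/5}\big)\le C\tau^{121}n .$$

Lemma 1(a) turns the three expectation bounds into likely bounds, at an additive cost of $C\tau^{-486}W^{2\gamma}\le\tau^{121}n$. This proves (11).

For every $r\in\mathbb R^n$, rounding satisfies

$$\|\Pi(\theta+r)-\theta\|\le4\,\mathrm d_{1/2}(r).\tag{13}$$

Suppose that $\|\vartheta-\theta\|^2\le\tau^{120}n$. By (11), (13) and Lemma 5(a), the next squared error is at most

$$C\tau^{121}n\le(\tau^{1+1/240})^{120}n.$$

The schedule of $\tau$ is deterministic. On a likely event, therefore, every start with $\|\theta^0-\theta\|^2\le\tau_0^{120}n$ leaves Stage 1 with $\|\vartheta-\theta\|^2\le\tau_*^{120}n$.

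### D.2 The Noise in Stage 2

Now $\tau=\sigma\ge W^{-\gamma}$. Assume $\eta\le1/20$, and take $\sigma_0$ small in terms of the channel and $\eta$. Write $\tilde T(y,z)-z=\tilde\xi+\tilde o$, where

$$\tilde\xi_i=\frac{\sqrt{2\pi}}{I_0}\,y_i\psi(s_iy_iz_i/\sigma)\,\mathbf 1\{|z_i|\le1/\sigma\}.$$

Both $o$ and $\tilde o$ vanish where $|z_i|\le1/\sigma$. Their expected squared norms are at most $Cme^{-c/\sigma^2}$.

Given $\theta$, the pairs $(\xi_i,\tilde\xi_i)$ are independent and centered. Put $x=s_iz_i/\sigma$. We use

$$y_i\psi(y_ix)=\frac{(y_i-\rho_\sigma(z_i))\phi(x)}{2\Phi(x)\Phi(-x)},\qquad P(z_i)=\sqrt{\pi/2}+O(|z_i|).$$

The conditional variances of $\tilde\xi_i$ and $\tilde\xi_i-\xi_i$ are then at most $V_1(x)$ and $V_2(x)+C\sigma\nu_\sigma(z_i)$, respectively, where

$$V_1(x)=\frac{2\pi}{I_0^2}I(x),\qquad V_2(x)=V_1(x)-\frac{4\pi}{I_0}\phi(x)+2\pi\Phi(x)\Phi(-x).$$

Since $\int\Phi(x)\Phi(-x)\,dx=1/\sqrt\pi$,

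$$\int V_1=\frac{2\pi}{I_0},\qquad\int V_2=\Big(\frac{I_0}{\sqrt\pi}-1\Big)\int V_1\le\frac1{16}\int V_1 .$$

The last step uses Pólya's inequality $4\Phi(x)\Phi(-x)\ge e^{-2x^2/\pi}$ [20]. It gives $I_0/\sqrt\pi\le\frac2\pi(1-\frac2\pi)^{-1/2}<17/16$.

For a unit vector $a\in\mathbb R^{2N}$, define $q$ by

$$\langle q,X\rangle=\frac2{d_{\min}}\,a^\top J_w^{1/2}(GX)_w .$$

This vector is flat. Since $GS^{-1}G^\top=J^{-1}$, it satisfies $\sum_iq_i^2/s_i=4/d_{\min}^2$. For $V\ge0$ we have $\mathbb EV(s_iZ/\sigma)\le\sigma\int V/(\sqrt{2\pi}s_i)$. Hence, by (7), it is likely that

$$\operatorname{Var}(\langle q,\tilde\xi\rangle\mid\theta)\le\frac{(1+\eta)\sigma}{2E_\star},\qquad\operatorname{Var}(\langle q,\tilde\xi-\xi\rangle\mid\theta)\le\frac{(1+\eta)\sigma}{32E_\star}.$$

All summands are bounded by $W^{-2/5}=o(\sigma)$.

Let $\mathcal B$ be the set of subcarriers on which at least one of the following holds:

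$$|G\tilde\xi|_w>1-4\eta,\qquad|G(\tilde\xi-\xi)|_w>\tfrac13,\qquad|Go|_w+|G\tilde o|_w>\eta .$$

Apply Bernstein's inequality over an $\eta$-net of vectors $a$ for the first two conditions, and Markov's inequality for the third. We obtain

$$\mathbb E|\mathcal B|\le C'We^{-(1-12\eta)E_\star/\sigma}.\tag{14}$$

The set $\mathcal B$ is the same for every layer.

### D.3 The Gate

Let $e=\vartheta-\theta\in\mathcal E_\kappa$, with $\kappa$ admissible. Write the two outputs of a layer as

$$x-\theta=G\xi+Go+\Delta,\qquad\tilde x-\theta=G\tilde\xi+G\tilde o+G\zeta(\bar u)+\tilde\Delta .$$

Apply Lemma 5 with a small $t=c'$. It is likely that, for every such $e$,

$$\#\{w:|\Delta|_w+|\tilde\Delta|_w>\eta\}\le C'\sigma\kappa.\tag{15}$$

Let $\mathcal W=\{w:|G\zeta(\bar u)|_w>\eta\}$. This set is determined by $\bar u$ and has at most $C'\sigma^{-6}\kappa$ elements. It is empty if $\kappa<W^{1/4}$. Otherwise, consider

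$$F(\xi)=\Big(\sum_{w\in\mathcal W}\big(|G\xi|_w-\tfrac16\big)_+^2\Big)^{1/2}.$$

This function is convex and $C'$-Lipschitz. Where (12) holds, $\mathbb E[F^2\mid\theta]\le C'|\mathcal W|e^{-c'/\sigma}$. By Lemma 1(a) and a union bound over $\bar u$, it is likely that all these functions satisfy

$$F^2\le C'\sigma^{-6}\kappa e^{-c'/\sigma}+C'\sigma^{-2}\big(\sigma^{12}\kappa+W^{2\gamma}\big)\le C'\sigma\kappa .$$

Consequently,

$$\#\{w\in\mathcal W:|G\xi|_w>\tfrac13\}\le C'\sigma\kappa.\tag{16}$$

Take a subcarrier outside $\mathcal B$ and outside the sets counted in (15) and (16).

- If $w\notin\mathcal W$, then $|\tilde x-x|_w\le1/3+3\eta\le1/2$. The gate selects $\tilde x_w$, and $|\tilde x-\theta|_w\le1-\eta$.
- If $w\in\mathcal W$, then $|x-\theta|_w\le1/3+2\eta$. The selected point is within $1/2$ of $x_w$, so its distance from $\theta_w$ is less than one.

In both cases the decoder is correct.

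### D.4 Completing the Proof

Suppose that $\|e\|^2\le\sigma^{120}n$, and take $\kappa=\max\{\|e\|^2,\lceil ne^{-1/\sigma^2}\rceil\}$. For small $\sigma_0$, the next error $e^+$ satisfies

$$\|e^+\|^2\le\kappa_0+\sqrt\sigma\,(\|e\|^2+1),\qquad\kappa_0=C'|\mathcal B|+ne^{-1/\sigma^2}.$$

If $\kappa_0\le\sigma^{120}n/4$, all iterates remain in the permitted range. The number $k$ of Stage 2 layers satisfies $\sigma^{k/2}\le W^{-2}$. The final squared error is therefore at most $2\kappa_0+1$. It is either zero or at least four, so it is at most $3\kappa_0$.

Applying Markov's inequality to the event $\kappa_0>\sigma^{120}n/4$ gives

$$\mathrm{SER}\le p_0+W^Ce^{-W^{2\gamma}}+(3+4\sigma^{-120})\frac{\mathbb E\kappa_0}n\le p_0+e^{-(1-13\eta)E_\star/\sigma},$$

by (14). Rescaling $\eta$ completes the proof. ∎

## E. Proof of Proposition 2(b)

Here $\sigma<\tau=W^{-\gamma}$, and $W$ is a power of two. The noise may be too weak to smooth the quantizer, so we use the arithmetic of the DFT.

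### E.1 Trigonometric Polynomials with Nearly Integer Values

**Lemma 6.** *Let $F(w)=\sum_{t\in\mathcal T}\beta_te^{2\pi\mathfrak jwt/W}$, and let $\Delta=\operatorname{dist}(F,\mathbb Z[\mathfrak j]^W)$. Let $r\ge5|\mathcal T|\log_2W$ be an integer. Suppose that $r$, $\Delta$ and $\sum_t|\beta_t|$ are at most $W^{1/100}$. Then*

$$\sqrt W\,|\beta_t|\le2r\Delta$$

*for every $t\in\mathcal T$ of additive order at least $4r$ in $\mathbb Z/W\mathbb Z$.*

*Proof.* Write $F=F_0+F_1$, with $F_0\in\mathbb Z[\mathfrak j]^W$ and $\|F_1\|=\Delta$. Let $\mathsf S$ be the cyclic shift.

Evaluate the $2^r$ polynomials of degree less than $r$ with coefficients in $\{0,1\}$ at the points $e^{2\pi\mathfrak jt/W}$, $t\in\mathcal T$. The vectors of values occupy at most $W^{4|\mathcal T|}<2^r$ cells of side $1/W$. Subtract two polynomials in the same cell. This gives a nonzero $Q$, with coefficients in $\{0,\pm1\}$, such that $\|Q(\mathsf S)F\|\le1$.

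By the prime number theorem in progressions, there is a prime $\ell\equiv5\pmod8$ in $[W^{1/10},2W^{1/10}]$. We claim that

$$\|Q(\mathsf S^a)F\|\le2r\Delta+1\quad\Longrightarrow\quad\|Q(\mathsf S^{a\ell})F\|\le2r\Delta.\tag{17}$$

Under the hypothesis, the Gaussian-integer vector $Q(\mathsf S^a)F_0$ has at most $(3r\Delta+1)^2$ nonzero entries. Hence $Q(\mathsf S^a)^\ell F_0$ is supported on a set $\Omega$ with

$$|\Omega|\le\ell r(3r\Delta+1)^2\le\sqrt W.$$

Since $Q(x)^\ell\equiv Q(x^\ell)\pmod\ell$, the entries of $Q(\mathsf S^{a\ell})F_0$ outside $\Omega$ are divisible by $\ell$. Their moduli are at most $r(W^{1/100}+1)<\ell$, so they vanish.

Thus $F'=Q(\mathsf S^{a\ell})F$ has norm at most $r\Delta$ outside $\Omega$. It has at most $|\mathcal T|$ frequencies, so $\|F'\|_\infty^2\le|\mathcal T|\|F'\|^2/W$. At most three quarters of its energy therefore lies on $\Omega$. This proves (17).

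The powers of $\ell$ cover all residues $a\equiv1\pmod4$ modulo $W$. By (17) and Parseval's identity,

$$\sqrt W\,|\beta_t|\,|Q(e^{2\pi\mathfrak jat/W})|\le2r\Delta$$

for every such $a$. If $t$ has order at least $4r$, these evaluation points form a regular polygon with at least $r$ vertices. The average of $|Q|^2$ over them is the sum of the squared coefficients of $Q$, which is at least one. ∎

### E.2 Rapidly Oscillating Statistics

Put

$$\Lambda=W^{\gamma/6},\qquad\Lambda'=W^{1/2+1/500},\qquad k=\lfloor W^{\gamma/100}\rfloor.$$

We use the convention $f(x)=\int\hat f(\lambda)e^{\mathfrak j\lambda x}d\lambda$.

**Lemma 7.** *Let $q$ be flat. Let the $f_i$ be real, with $\hat f_i$ supported on $\Lambda\le|\lambda|\le2\Lambda'$ and $|\hat f_i(\lambda)|\le C\min\{\tau,1/|\lambda|\}$. Then*

$$\mathbb P\Big(\Big|\sum_iq_if_i(z_i)\Big|>\tfrac1{40}\Big)\le e^{-k}.$$

*Proof.* We have $\|f_i\|_\infty\le\|\hat f_i\|_1\le C\log W$. The transform of $f_i^2$ is bounded by $C\tau$ and supported on $[-4\Lambda',4\Lambda']$.

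Let $r=\lceil10kL\log_2W\rceil$. Fewer than $4r$ residues have order less than $4r$. Discard each row whose time $t$ has $t-l$ among them for some $0\le l<L$. These rows contribute $o(1)$. Let $Y$ be the remaining sum.

Consider a tuple of at most $2k$ remaining rows. Call an entry **isolated** if its time is at cyclic distance at least $L$ from those of all other entries. Suppose that all $|\lambda_i|\le4\Lambda'$ and that $|\lambda_i|\ge\Lambda$ at an isolated entry. We claim that

$$\big|\mathbb Ee^{\mathfrak j\sum_i\lambda_iz_i}\big|\le W^{-10k}.\tag{18}$$

Indeed, $\sum_i\lambda_iz_i=\pi\Re\sum_{b,w}\theta_{w,b}F_b(w)$, where $\theta_{w,b}$ is the complex symbol of user $b$. Each $F_b$ has at most $2kL$ frequencies, and the moduli of its coefficients sum to at most $C'k\Lambda'/\sqrt W\le W^{1/100}$. By isolation, some $F_b$ has a coefficient of modulus at least $c'\Lambda/\sqrt W$ at a residue of order at least $4r$. Lemma 6 gives

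$$\operatorname{dist}(F_b,\mathbb Z[\mathfrak j]^W)\ge c'\Lambda/r.$$

Each real symbol satisfies $|\mathbb Ee^{\mathfrak j\pi x\theta_j}|\le|\cos\pi x|\le e^{-c\operatorname{dist}(x,\mathbb Z)^2}$. So the left side of (18) is at most $e^{-c'\Lambda^2/r^2}\le W^{-10k}$.

Now expand $\mathbb EY^{2k}$. By Fourier inversion and (18), tuples with an isolated entry contribute at most

$$(C'\sqrt W\log W)^{2k}W^{-10k}\le W^{-k}.$$

In any other tuple, join entries whose times are less than $L$ apart. There are $h\le k$ connected components. Counting rooted spanning forests bounds the number of such tuples by $W^h(C'k)^{2k}$. Choose one entry from each component. These entries are mutually isolated, so Fourier inversion and (18) give

$$\mathbb E\prod_{\text{chosen }i}f_i(z_i)^2\le(C\tau)^h\big[(2\Lambda)^h+(8\Lambda')^hW^{-10k}\big]\le(C\tau\Lambda)^h.$$

Bound the other factors by $C\log W$ and apply Cauchy–Schwarz. These tuples contribute at most

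$$\sum_{h\le k}W^{h-k}(C'k\log W)^{2k}(\tau\Lambda)^{h/2}\le k\big(C'k^2\log^2W\cdot W^{-5\gamma/12}\big)^k\le W^{-\gamma k/4}.$$

Markov's inequality at level $1/50$ proves the lemma. ∎

### E.3 Completing the Proof

We show that $\|R_\tau\|_\infty\le1/4$ except with probability at most $C'We^{-k}$. In (10), $o=0$ except with probability $2me^{-c/\tau^2}$. Equation (12) bounds $\|G\xi\|_\infty$ by $1/8$ with the required probability.

Let $q$ be a row of $G$, and put $f=(\rho_\sigma-\rho_\tau)P$. Uniformly in $\sigma$, we have $\|f\|_1\le C\tau$ and $\|f'\|_1\le C$. Hence $|\hat f(\lambda)|\le C\min\{\tau,1/|\lambda|\}$.

Fix a smooth even cutoff that is one on $[-1,1]$ and zero outside $[-2,2]$. Let $f_\Lambda$ be obtained by multiplying $\hat f$ by this cutoff at scale $\Lambda$. Split

$$f=f_\Lambda+(f_{\Lambda'}-f_\Lambda)+(f-f_{\Lambda'}).$$

The first part is odd, and its first two derivatives are at most $C\tau\Lambda^3=C\sqrt\tau$. By Lemma 1(b), it contributes at most $1/40$ to $|\langle q,f(z)\rangle|$, except with probability $2e^{-c/\tau}$. The second part is covered by Lemma 7.

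For the third part, integration by parts gives

$$|f-f_{\Lambda'}|(x)\le C\int\frac{|f'(x-s)|}{1+(\Lambda's)^2}\,ds\le f^*(x):=C\int|f'(x-s)|\,\varphi(\Lambda's)\,ds,$$

where

$$\varphi(s)=\frac{\sin^2s}{s^2}+\frac{\cos^2s}{(s-\pi/2)^2}\ge\frac1{(|s|+2)^2}.$$

The transform of $f^*$ is supported on $[-2\Lambda',2\Lambda']$ and bounded by $C/\Lambda'$. Hence

$$\sum_i|q_i|\,|f^*_\Lambda(z_i)|\le C'\sqrt W\Lambda/\Lambda'=o(1).$$

Lemma 7, with weights $|q_i|$, applies to $f^*-f^*_\Lambda$. The three parts together contribute at most $3/40+o(1)<1/8$. A union bound over the rows of $G$ proves the claim about $R_\tau$.

We now have $ne^{-1/\tau^2}<1$. By Section D.1, Lemma 5(a) and (13), the Stage 2 errors satisfy

$$\|e^+\|^2\le\sqrt\tau\,\max\{\|e\|^2,1\}.$$

After the prescribed number of layers, the squared error is below one and hence zero. The total failure probability is at most $p_0+C'We^{-k}\le p_0+\exp(-W^{\gamma/200})$. ∎

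## F. Proofs of Propositions 3 and 4

### F.1 Proof of Proposition 3

Put $f_0(x)=\sqrt{\pi/2}\operatorname{sgn}x-x$ and $\varrho_{ii'}=\mathbb Ez_iz_{i'}$. For each $i$, at most $4ML$ of these correlations are nonzero. The bivariate central limit theorem and the arcsine law give, uniformly in $i$ and $i'$,

$$\mathbb Ef_0(z_i)f_0(z_{i'})=\arcsin\varrho_{ii'}-\varrho_{ii'}+o(1).$$

Since $G=J^{-1}B^\top S$ and $|\arcsin\varrho-\varrho|\le|\varrho|^3$,

$$\mathbb E\|Gf_0(z)\|^2\le\frac C{\alpha^2}\sum_{i,i'}\varrho_{ii'}^4+o(n)=C\delta n+o(n).$$

Take $\tau=\sigma_1$ to be a constant, and decompose

$$\sqrt{\tfrac\pi2}\,y-z=\sqrt{\tfrac\pi2}\,(y-\rho_\sigma(z))+\sqrt{\tfrac\pi2}\,(\rho_\sigma-\rho_\tau)(z)+\Big(\sqrt{\tfrac\pi2}\,\rho_\tau(z)-z\Big).$$

By (8) and Lemma 1(a), the first two vectors likely have squared norms at most $C\tau m$. The third is of type I, and its mean squared distance from $f_0(z)$ is at most $C\tau m$. Applying Lemma 1(a) again, it is likely that

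$$\|\theta^0-\theta\|^2\le4\big\|G(\sqrt{\pi/2}\,y-z)\big\|^2\le C(\delta+\sigma_1)n .$$

Choose $\delta_0$ and $\sigma_1$ so that $C(\delta_0+\sigma_1)\le\tau_0^{120}$. ∎

### F.2 Proof of Proposition 4

In this proof, probabilities refer to the channel, and $C,c$ depend only on $D$.

Chi-square concentration gives $|s_a-1|\le0.1$ for all $a$, except with probability $2Me^{-cNL}$. Each $H(\omega)$ has i.i.d. $\mathcal{CN}(0,1/(vN))$ entries. For large $\alpha$, its singular values lie in $(1\pm0.04)\sqrt{\alpha/v}$, except with probability $2e^{-cM}$.

Apply this on a grid of $O(L)$ points with spacing at most $0.01/L$. Bernstein's inequality for trigonometric polynomials gives $\|H'(\omega)\|\le L\sup_\omega\|H(\omega)\|$. The singular-value bound therefore holds for all $\omega$, with $0.05$ in place of $0.04$. For large $C_0$, the event

$$\mathcal A=\Big\{|s_a-1|\le0.1\ \ \forall a,\qquad\frac{2\alpha}{3v}I\preceq J(\omega)\preceq\frac{4\alpha}{3v}I\ \ \forall\omega\Big\}$$

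thus has probability at least $1-\epsilon/3$. It gives the first two regularity conditions and the cheaper decoder.

For unitary $U$, the map $H_l\mapsto H_lU$ preserves both the channel law and $\mathcal A$. It sends $HJ^{-1}$ to $HJ^{-1}U$. Averaging over $U$ gives

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,|\alpha\sqrt N[HJ^{-1}]_{ab}|^8\big]\le C\,\mathbb E\|H(\omega)_{a\cdot}\|^8\le C.$$

Also $\mathbb E|\sqrt NH(\omega)_{ab}|^8\le C$. Choose $K=C/\epsilon$. By Markov's inequality, the probability that $\mathcal A$ holds and the third regularity condition fails is at most $\epsilon/3$.

Finally, for $i\ne i'$, the quantity $s_is_{i'}\varrho_{ii'}$ is a centered quadratic form in the Gaussian taps, with variance at most $1/(NL)$. Its fourth moment is at most $C/(NL)^2$. Hence

$$\mathbb E[\mathbf 1_{\mathcal A}\,\delta]\le\frac m{\alpha^2n}\Big(1+\frac{CML}{(NL)^2}\Big)=\frac1\alpha+\frac C{NL}.$$

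Increase $C_0$ until this is at most $\epsilon\,\delta_0(D,K)/3$, and apply Markov's inequality once more. ∎
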